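# SUPERLINEAR CONVERGENCE WITHOUT NONDEGENERACY: AN EXTRAPOLATED SMOOTHING TRUST REGION NEWTON METHOD FOR TAME NONLIPSCHITZ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear convergence of Newton-type methods is usually proved under a nonsingularity condition, an error bound, or a growth condition at the solution. We show that such conditions are not needed for tame problems. Suppose that a continuous, possibly non-Lipschitz objective has a smoothing function which is twice continuously differentiable, has uniformly bounded level sets, and is definable on bounded sets from analytic functions and real powers. We give a deterministic smoothing trust region Newton method with extrapolation whose iterates converge R-quadratically from every starting point, with a bounded number of Newton steps per iteration. Thus $O(\log\log(1/\epsilon))$ steps reduce the distance to the limit, the smoothing parameter, and the first and second order residuals below $\epsilon$. With one more function value per iteration, the limit is a local minimizer. The result is asymptotic: the constants depend on the problem and the run, and we do not bound them in terms of the dimension. It covers $L_q$ and five other standard penalties with any analytic data fitting term, provided the objective has bounded level sets. On one such problem, the method without extrapolation needs at least order $1/\epsilon$ iterations.

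**Key words.** non-Lipschitz optimization, smoothing methods, trust region Newton method, superlinear convergence, degeneracy, tame functions, vector extrapolation

**AMS subject classifications.** 90C30, 90C26, 65K05, 65B05

## 1. Introduction.

We study how fast a Newton-type method can converge on the problem

$$\min_{x\in\Re^n} f(x), \tag{1.1}$$

where $f$ is continuous but need not be convex, differentiable, or locally Lipschitz. The method has access to $f$ and to the values, gradients, and Hessians of a smoothing function $\tilde f:\Re^n\times[0,1]\to\Re$ with the following properties.

**Assumption 1.1.**

(i) $\tilde f$ is continuous, $\tilde f(\cdot,0)=f$, and $\tilde f(\cdot,\mu)$ is twice continuously differentiable for $\mu>0$.

(ii) $\tilde f$ is tame.

(iii) For every $M$, the set $\{x \mid \tilde f(x,\mu)\le M \text{ for some } \mu\in[0,1]\}$ is bounded.

We call a function *tame* if its restriction to every compact box is definable in the structure generated by restricted analytic functions and real powers; see section 3.1. Semialgebraic functions, real analytic functions, and $|t|^q$ with any real $q>0$ are tame. So are sums, products, maxima, minima, and compositions of continuous tame functions.

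The main example is the regularized objective

$$f(x)=\theta(x)+\lambda\sum_{i=1}^m\varphi(|d_i^Tx|), \tag{1.2}$$

where $\lambda>0$, $d_i\in\Re^n$, and $\theta$ is a tame $C^2$ function, such as a least squares or logistic loss. The penalty $\varphi$ is one of

$$\varphi_1(t)=\frac{\alpha t}{1+\alpha t},\qquad \varphi_2(t)=\log(1+\alpha t),\qquad \varphi_3(t)=t^q,\qquad \varphi_4(t)=\lambda-\frac{(\lambda-t)_+^2}{\lambda},$$

$$\varphi_5(t)=\frac{(\alpha^2-1)\lambda^2-(\alpha\lambda-t)_+^2+(\lambda-t)_+^2}{2(\alpha-1)\lambda},\qquad \varphi_6(t)=\frac{\alpha^2\lambda^2-(\alpha\lambda-t)_+^2}{2\alpha\lambda}.$$

These are the fraction, logarithmic, $L_q$, hard thresholding, SCAD, and minimax concave penalties. Here $q,\alpha>0$, with $\alpha>2$ for $\varphi_5$ and $\alpha>1$ for $\varphi_6$.

Chen, Niu, and Yuan [8] derived second order optimality conditions for (1.2). They showed that the necessary conditions hold at limits of second order points of the smoothing problems, and they proposed a smoothing trust region Newton method. They gave no rate of convergence. Bounds of order $\epsilon^{-2}$ and $\epsilon^{-3/2}$ for finding scaled stationary points of related problems were obtained in [2, 3]. Ge, He, and He [14] obtained order $\log(1/\epsilon)$ for approximate KKT points of problems of $L_2$-$L_q$ type.

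Faster rates have been proved under hypotheses on the solution. These include nonsingular generalized Jacobians [9], second order sufficiency [27], a local error bound [26], the Polyak–Łojasiewicz inequality [19], and sharp growth [5]. The nearly linear rate in [11] uses quadratic growth and an active manifold. Without such hypotheses, the Kurdyka–Łojasiewicz analysis gives only sublinear bounds in general, even for the cubic regularized Newton method on smooth functions [28]. When a smoothing parameter tends to zero, convergence of the whole sequence is itself delicate [24, 25]. For general definable smoothing functions, Schechtman [20] describes the first order properties of accumulation points.

We prove that Assumption 1.1 alone allows superlinear convergence of R-order greater than one per Newton step. Our method generates a sequence with

$$\|x_k-\bar x\|\le C\kappa^{2^k},\qquad 0<\kappa<1,$$

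using a bounded number of Newton steps per iteration (Theorem 4.4). For (1.2), the limit $\bar x$ satisfies the second order necessary condition of [8]. A variant of the method converges at the same rate to a local minimizer of any $f$ satisfying Assumption 1.1.

The solutions may be nonisolated and degenerate, the data need not be generic, and no exponent or constant of the problem is supplied to the method. We know of no earlier result of this generality, even for real analytic $f$ with bounded level sets, where one can take $\tilde f(\cdot,\mu)=f$. Like other rate-of-convergence theorems, the result concerns a fixed problem as $\epsilon\to0$. It is not a worst-case bound over a class of problems. Some restriction such as tameness is to be expected, since bisection is nearly optimal for finding zeros of general $C^\infty$ functions [22].

The method draws on several earlier ideas.

- A generic vanishing perturbation makes a solution path nonsingular before its endpoint, as in probability-one homotopies [10].
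- Extrapolation along a path of minimizers goes back to Fiacco and McCormick [13].
- Fractional power expansions have been used for singular analytic equations [18], degenerate linear complementarity problems [23], and semidefinite central paths [1]. Deflation [15] is a different remedy, which treats isolated singular roots by means of higher derivatives.
- Our predictor is a form of minimal polynomial extrapolation [4]. Control of the size of the coefficients is also used in [21].

The new step is to show that a fitted recurrence of fixed length predicts the path to any prescribed power of $\mu$, without identifying the exponents in its expansion. The region where Newton's method converges shrinks only like a fixed power of $\mu$. Hence the prediction stays in this region while $\mu$ is essentially squared at every iteration.

Section 2 gives the smoothing functions and the algorithm. Section 3 describes the local minimizers of the smoothing problems and the optimality conditions in the limit. The convergence theorem is proved in section 4. Section 5 gives an example on which the method without extrapolation is sublinear.

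Norms are Euclidean or spectral unless marked otherwise, and $\nabla$, $\nabla^2$ act on $x$.

## 2. Smoothing functions and an extrapolated trust region Newton method.

### 2.1. Tame smoothing functions.

We use the standard approximations [6, 8]

$$|t|_\mu=\sqrt{t^2+4\mu^2},\qquad (t)_{+,\mu}=\tfrac12(t+|t|_\mu).$$

For $\varphi_1,\varphi_2,\varphi_3$, let $\tilde\varphi(t,\mu)=\varphi(t)$. For $\varphi_4,\varphi_5,\varphi_6$, obtain $\tilde\varphi(t,\mu)$ by replacing each $(\cdot)_+$ with $(\cdot)_{+,\mu}$ in the formulas of section 1. Set

$$\tilde f(x,\mu)=\theta(x)+\lambda\sum_{i=1}^m\tilde\varphi(|d_i^Tx|_\mu,\mu). \tag{2.1}$$

**PROPOSITION 2.1.** *If $\theta$ is tame and $C^2$, and the function* (1.2) *has bounded level sets, then* (2.1) *satisfies Assumption* 1.1 *for each of the six penalties.*

*Proof.* Part (i) is clear. On a compact box, each penalty term is composed of semialgebraic functions, a real power, or a logarithm restricted to a compact subinterval of $[1,\infty)$. This gives (ii).

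The first three penalties are increasing and $|t|_\mu\ge|t|$, so $\tilde f\ge f$. For the last three, $0\le(t)_{+,\mu}\le t_++\mu$ shows that $\tilde\varphi$ is bounded on $[0,\infty)\times[0,1]$. In all cases $\tilde f-f$ is bounded below, and (iii) follows. ∎

For $\varphi_5$ and $\varphi_6$, the smoothing functions in [8] are integrals whose closed forms involve $\log\mu$. Our theory does not cover them, nor does it cover smoothing functions built from $e^{t/\mu}$.

### 2.2. The algorithm.

Given a *center* $v\in\Re^n$, define

$$F_v(x,\mu)=\tilde f(x,\mu)+\frac\mu2\|x-v\|^2. \tag{2.2}$$

The added term vanishes with $\mu$, so $F_v$ is another smoothing function of the same $f$. The algorithm works in cycles $p=1,2,\dots$, and cycle $p$ uses a center $v_p$.

**CONDITION 2.1 (choice of centers).** *The centers lie in the ball $\|v-x_0\|\le1$, where $x_0$ is the starting point, and one of the following holds.*

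1. *Every point of some countable dense subset of the ball occurs infinitely often in $\{v_p\}$.*
2. *All $v_p$ equal one vector drawn uniformly from the ball.*

The first choice is deterministic. With the second, our conclusions hold with probability one.

In cycle $p$, a *Newton step* on $F(\cdot,\nu)$ from $x$ produces $x-H^{-1}g+e$, where $H$ is symmetric and

$$\|g-\nabla F(x,\nu)\|\le\nu^{2p},\qquad \|H-\nabla^2F(x,\nu)\|\le\nu^{2p},\qquad \|e\|\le\nu^{2p}. \tag{2.3}$$

Exact Newton steps are a special case.

**ALGORITHM 1. SMOOTHING TRUST REGION NEWTON METHOD WITH EXTRAPOLATION.**

**Step 0.** Choose $x_0$ and centers $\{v_p\}$. Set $z_0=x_0$, $k=0$, $p=0$, and $s=1$.

**Step 1 (trust region phase).** Set, in this order, $p:=p+1$, $s:=\max\{s,p^2\}$, $\mu:=e^{-s}$, $h:=\mu^p$, and $F:=F_{v_p}$. Start from whichever of $x_k$ and $z_k$ has the smaller value of $F(\cdot,\mu)$. Apply the trust region Newton method to $F(\cdot,\mu)$ until it finds $\xi$ with

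$$F(\xi,\mu)\le F(z_k,\mu),\qquad \|\nabla F(\xi,\mu)\|\le\mu^p,\qquad \nabla^2F(\xi,\mu)\succeq-\mu^pI. \tag{2.4}$$

Set $\hat\xi_j=\xi$ for $0\le j<2p$.

**Step 2 (correction).** Write $\nu_j=\mu e^{-jh}$. For $0\le j<2p$, take $p$ Newton steps on $F(\cdot,\nu_j)$ from $\hat\xi_j$, and call the result $\xi_j$. If any matrix $H$ is not positive definite, go to Step 1.

**Step 3 (acceptance).** Compute $g$ and $H$ at $(\xi_0,\mu)$ as in (2.3), and test

$$\|g\|\le\mu,\qquad H\succ0,\qquad \|\xi_0-\xi\|\le\mu^{1/p}, \tag{2.5a}$$

$$f(\xi_0)\le f(z_k)+1/s. \tag{2.5b}$$

If a test fails, go to Step 1. Otherwise set $x_{k+1}=\xi_0$, $\mu_{k+1}=\mu$, and $\xi:=\xi_0$. Choose $z_{k+1}$ with $f(z_{k+1})\le f(z_k)$, and set $k:=k+1$.

**Step 4 (prediction).** Find a feasible $c=(c_0,\dots,c_{p-1})\in\Re^p$ whose objective value is within $\mu^p$ of the optimal value of

$$\min_{\|c\|\le p}\ R(c):=\Bigg(\sum_{j=0}^{p-1}\Big\|\xi_{j+p}-\sum_{i=0}^{p-1}c_i\xi_{j+i}\Big\|^2\Bigg)^{1/2}. \tag{2.6}$$

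Extend the sequence by

$$\xi_{j+p}=\sum_{i=0}^{p-1}c_i\xi_{j+i},\qquad j=p,\dots,5p-1. \tag{2.7}$$

Set $\hat\xi_j=\xi_{2p+2j}$ for $0\le j<2p$. Then set $s:=s+2ph$, $h:=2h$, $\mu:=e^{-s}$, and go to Step 2.

A *cycle* runs from one execution of Step 1 to the next. The default choice in Step 3 is $z_{k+1}=z_k$; another is used in Corollary 4.6. After its objective is squared, (2.6) is a convex trust region subproblem in $p$ variables.

Step 1 always terminates. Indeed, $F(\cdot,\mu)$ is $C^2$ and has compact level sets. For such a function, the trust region Newton method of Moré and Sorensen is monotone, and it either stops at, or has as an accumulation point, a stationary point with positive semidefinite Hessian [17, section 4].

Step 1 gives $2ph\le2pe^{-p}<1\le s$, and Step 4 leaves $s-2ph$ unchanged. Hence

$$2ph\le s \tag{2.8}$$

holds throughout. In particular, Step 4 at most doubles $s$. The value of $s$ never decreases.

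## 3. Paths of local minimizers and optimality conditions.

### 3.1. Definable sets and functions.

Start with the semialgebraic sets, the graphs of real analytic functions restricted to compact boxes inside their domains, and the graphs of $t\mapsto t^r$ on $(0,\infty)$ for $r\in\Re$. A set is *definable* if it is obtained from these by finitely many unions, complements, products, and coordinate projections. A function is definable if its graph is.

We use the following known facts about this structure [12, 16].

**(D1)** Any set described by a first order formula in definable sets is definable. In particular, derivatives of definable functions, and finite suprema and infima over definable families, are definable.

**(D2)** Definable sets admit finite cell decompositions and are therefore measurable. A definable null set is nowhere dense, and a definable null subset of $\Re$ is finite. A definable subset of $(0,\delta)\times\Re^n$ with finite fibers over $(0,\delta)$ is, over a smaller interval $(0,\delta')$, a finite union of graphs of continuous definable maps.

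**(D3)** (Miller [16]; see also [12, section 5].) If $\psi:(0,\delta)\to\Re$ is definable and does not vanish identically near $0$, then for small $\mu>0$,

$$\psi(\mu)=\mu^{r_0}G(\mu^{r_1},\dots,\mu^{r_l}).$$

Here $r_0\in\Re$, $r_1,\dots,r_l>0$, and $G$ is analytic near the origin with $G(0)\ne0$.

For semialgebraic functions, (D3) is the Puiseux expansion. It has three consequences for small $\mu$.

- A positive definable function lies between $\mu^B$ and $\mu^{-B}$ for some integer $B$.
- A definable function tending to zero is bounded in absolute value by $\mu^\gamma$ for some $\gamma>0$.
- For any $E$, a bounded definable function is within $\mu^E$ of a finite linear combination of nonnegative powers of $\mu$. This follows by truncating the Taylor series of $G$.

### 3.2. Local minimizers of the smoothing problems.

Let Assumption 1.1 hold and fix $x_0$. Put

$$M=\max\{F_v(z,\mu)\mid f(z)\le f(x_0),\ \|v-x_0\|\le1,\ 0\le\mu\le1\}.$$

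Let $K$ be a closed ball containing every $x$ with $\tilde f(x,\mu)\le M$ for some $\mu\in[0,1]$. Then $K$ contains all $z_k$. By (2.4), it also contains every point $\xi$ found in Step 1.

We call $v$ *regular* if, for all sufficiently small $\mu>0$, every stationary point of $F_v(\cdot,\mu)$ in $K$ has a nonsingular Hessian.

**LEMMA 3.1.** *The vectors that are not regular form a nowhere dense set of measure zero.*

*Proof.* Let $S$ be the definable set of pairs $(v,\mu)\in\Re^n\times(0,1]$ for which $F_v(\cdot,\mu)$ has a stationary point in $K$ with singular Hessian. For fixed $\mu$, every such $v$ is a critical value of the $C^1$ map

$$x\mapsto x+\mu^{-1}\nabla\tilde f(x,\mu)$$

from $\Re^n$ to $\Re^n$. These values form a null set by Sard's theorem.

By Fubini's theorem, $\{\mu\mid(v,\mu)\in S\}$ is null for almost every $v$. It is then finite by (D2), so $v$ is regular. The set of nonregular vectors is thus null. It is definable, and hence nowhere dense. ∎

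The Hessians may still become singular or unbounded as $\mu\downarrow0$. The next lemma shows that this happens at most at a polynomial rate.

**LEMMA 3.2.** *Let $v$ be regular with $\|v-x_0\|\le1$, and let $F=F_v$. There are $\bar\mu\in(0,1/5]$, $\gamma>0$, positive integers $A,B,P,r$, and a finite nonempty set $\mathcal Y$ of continuous paths $y:(0,\bar\mu]\to K$ with the following properties. Each path satisfies $\nabla F(y(\mu),\mu)=0$ and has a limit $\bar y$ as $\mu\downarrow0$. Write*

$$U_y(\mu)=\{x\mid\|x-y(\mu)\|\le\mu^A\},\qquad E=4A+2.$$

*Then, for all $y\in\mathcal Y$ and $0<\mu\le\bar\mu$:*

(1) *For $x,x'\in U_y(\mu)$,*

$$2\mu^BI\preceq\nabla^2F(x,\mu)\preceq2\mu^{-B}I,\qquad \|\nabla^2F(x,\mu)-\nabla^2F(x',\mu)\|\le\tfrac12\mu^{B+1}.$$

(2) *If $x\in K$, $\|\nabla F(x,\mu)\|\le\mu^P$, and $\nabla^2F(x,\mu)\succeq-\mu^PI$, then $\|x-\hat y(\mu)\|\le\mu^{2A+1}$ for some $\hat y\in\mathcal Y$.*

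(3) *If $0\le\mu-\nu\le\mu^P$, then $\nu>0$ and $\|y(\nu)-y(\mu)\|\le\mu^{2A+1}$.*

(4) *We have $\|x-\bar y\|+|f(x)-f(\bar y)|\le\mu^\gamma$ on $U_y(\mu)$, and $|F(x,\mu)-f(x)|\le\mu^\gamma$ on $K$.*

(5) *There are $a_i\in\Re^n$ and $\beta_i\ge0$, depending on $y$ but not on $\mu$, such that*

$$\Big\|y(\mu)-\sum_{i=1}^ra_i\mu^{\beta_i}\Big\|\le\mu^E.$$

*Proof.* For small $\mu$, the stationary points of $F(\cdot,\mu)$ in $K$ are isolated and form a compact set. Hence they are finite in number. Let $X(\mu)$ consist of those with positive definite Hessian. By regularity, $X(\mu)$ contains every stationary point in $K$ with positive semidefinite Hessian. In particular, it contains the global minimizers of $F(\cdot,\mu)$, which lie in $K$ by the choice of $M$.

By (D2), for small $\mu$ we have $X(\mu)=\{y(\mu)\mid y\in\mathcal Y\}$, with finitely many continuous definable paths. They are bounded and so have limits by (D3). We now choose the constants in turn, common to all paths, and decrease $\bar\mu$ as needed.

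(1) The extreme eigenvalues of $\nabla^2F(y(\mu),\mu)$ are positive definable functions. Choose $B$ so that they lie in $[3\mu^B,\mu^{-B}]$. Consider the radii at most one for which the Hessian varies by at most $\mu^{B+1}/2$ on the ball about $y(\mu)$. Their supremum is definable, and it is positive by continuity. It therefore exceeds $\mu^A$ for some $A$. This gives (1).

(2) Consider

$$\min\big\{\max\{\|\nabla F(x,\mu)\|,-\lambda_{\min}(\nabla^2F(x,\mu))\}\ \big|\ x\in K,\ \operatorname{dist}(x,X(\mu))\ge\mu^{2A+1}\big\},$$

with value one if the set is empty. This function of $\mu$ is definable. It is positive because the set is compact and contains no stationary point with positive semidefinite Hessian. Hence it exceeds $\mu^P$ for some $P$.

(3) Consider the numbers $t\in(0,\mu/2]$ such that $\|y(\nu)-y(\mu)\|\le\mu^{2A+1}$ on $[\mu-t,\mu]$. Their supremum is positive and definable. Increase $P$ so that it exceeds $\mu^P$.

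(4) The maxima of the two expressions over the indicated sets are definable functions of $\mu$. They tend to zero by continuity of $\tilde f$. Apply (D3).

(5) Apply the last consequence of (D3) to each coordinate of $y$, with exponent $E+1$, and collect the terms. ∎

### 3.3. Optimality conditions for (1.2).

Given $\bar x$, let $J=\{i\mid d_i^T\bar x\ne0\}$ and

$$w(x)=\theta(x)+\lambda\sum_{i\in J}\varphi(|d_i^Tx|).$$

Let the columns of $Z$ span $\{x\mid d_i^Tx=0 \text{ for } i\notin J\}$, with $Z=0$ if this space is trivial. For $t>0$, let $\partial^2\varphi(t)$ be the closed interval between the one-sided second derivatives of $\varphi$.

The following is the argument of [8, Proposition 3.5], applied to approximate stationary points of (2.1).

**PROPOSITION 3.3.** *Let $\tilde f$ be given by* (2.1). *Suppose that $x_k\to\bar x$, $0<\mu_k\to0$, $\nabla\tilde f(x_k,\mu_k)\to0$, and $\liminf\lambda_{\min}(\nabla^2\tilde f(x_k,\mu_k))\ge0$. Then there are $\sigma_i\in\partial^2\varphi(|d_i^T\bar x|)$, $i\in J$, such that*

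$$Z^T\nabla w(\bar x)=0,\qquad Z^T\Big(\nabla^2\theta(\bar x)+\lambda\sum_{i\in J}\sigma_id_id_i^T\Big)Z\succeq0. \tag{3.1}$$

*Proof.* With $\tau=t/|t|_\mu\in(-1,1)$, the first two derivatives of $(t)_{+,\mu}^2$ are

$$(1+\tau)(t)_{+,\mu}\qquad\text{and}\qquad\tfrac12(1+\tau)^2(2-\tau)\in[0,2].$$

As $t\to\bar t$ and $\mu\downarrow0$, the first tends to $2\bar t_+$. The second tends to $2$ if $\bar t>0$ and to $0$ if $\bar t<0$. Also, $|t|_\mu$ converges to $|t|$ with two derivatives, locally uniformly away from zero.

Thus, for $i\in J$, the first derivative of $t\mapsto\tilde\varphi(|t|_{\mu_k},\mu_k)$ at $d_i^Tx_k$ converges to that of $\varphi(|t|)$ at $d_i^T\bar x$. The second derivatives are bounded, and their cluster points lie in $\partial^2\varphi(|d_i^T\bar x|)$.

The terms with $i\notin J$ do not appear in $Z^T\nabla\tilde f$ or $Z^T\nabla^2\tilde fZ$. Taking limits along a subsequence gives (3.1). ∎

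## 4. Convergence analysis.

We first estimate the errors of correction and prediction. We then show that Step 1 is executed only finitely often.

**LEMMA 4.1.** *In the setting of Lemma* 3.2, *let $p\ge\max\{A,B+2\}$ and $0<\nu\le\bar\mu$. Take $p$ Newton steps* (2.3) *on $F(\cdot,\nu)$ from a point of $U_y(\nu)$. Then all matrices $H$ are positive definite, all iterates stay in $U_y(\nu)$, and the last iterate is within $\nu^p$ of $y(\nu)$.*

*Proof.* Let $x\in U_y(\nu)$, and let $\bar H$ be the average of $\nabla^2F(\cdot,\nu)$ over the segment from $y(\nu)$ to $x$. Then $\nabla F(x,\nu)=\bar H(x-y(\nu))$. Lemma 3.2(1) and (2.3) give $H\succeq\nu^BI$ and $\|H-\bar H\|\le\nu^{B+1}$. The next iterate $x^+$ satisfies

$$x^+-y(\nu)=H^{-1}\big[(H-\bar H)(x-y(\nu))+\nabla F(x,\nu)-g\big]+e.$$

Therefore

$$\|x^+-y(\nu)\|\le\nu\|x-y(\nu)\|+2\nu^{2p-B}\le\nu\|x-y(\nu)\|+2\nu^{p+1}.$$

The right-hand side is at most $3\nu^{A+1}\le\nu^A$, so the estimate can be repeated. After $p$ steps, the distance is at most

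$$\nu^{p+A}+\frac{2\nu^{p+1}}{1-\nu}\le5\nu^{p+1}\le\nu^p.\qquad∎$$

**LEMMA 4.2.** *Let $u_j=\sum_{i=1}^rb_i\omega_i^j$ for $j\ge0$, where $r\ge1$, $b_i\in\Re^n$, and $0<\omega_i\le1$. Suppose that $p\ge2^r$ and $\|\xi_j-u_j\|\le\delta$ for $0\le j<2p$. Let $c$ be feasible for* (2.6), *with $R(c)$ within $\delta$ of the optimal value. Then the extension* (2.7) *satisfies*

$$\|\xi_j-u_j\|\le p^{14p}\delta,\qquad0\le j<6p.$$

*Proof.* Define $c^*$ by the polynomial identity

$$T^{p-r}\prod_{i=1}^r(T-\omega_i)=T^p-\sum_{i=0}^{p-1}c_i^*T^i.$$

Then $u_{j+p}=\sum_ic_i^*u_{j+i}$ for all $j\ge0$, and $1+\|c^*\|_1\le2^r\le p$. Hence $c^*$ is feasible and $R(c^*)\le p^{3/2}\delta$. Since $p\ge2$, we have $1+p^{3/2}\le p^2$. It follows that

$$R(c)\le p^2\delta,\qquad1+\|c\|_1\le p^2.$$

Consider the residuals of the computed recurrence on the exact sequence,

$$\rho_j=u_{j+p}-\sum_{i=0}^{p-1}c_iu_{j+i}.$$

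For $j<p$ we have

$$\|\rho_j\|\le R(c)+(1+\|c\|_1)\delta\le p^3\delta.$$

The sequence $\{\rho_j\}$ is a linear combination of shifts of $\{u_j\}$. It therefore satisfies the exact recurrence $\rho_{j+p}=\sum_ic_i^*\rho_{j+i}$. Applying this recurrence at most $4p$ times gives

$$\|\rho_j\|\le D:=p^{4p+3}\delta,\qquad0\le j<5p.$$

Finally, the errors $e_j=\xi_j-u_j$ satisfy $\|e_j\|\le D$ for $j<2p$, and

$$e_{j+p}=\sum_{i=0}^{p-1}c_ie_{j+i}-\rho_j,\qquad p\le j<5p.$$

Each of these $4p$ steps multiplies the common bound by at most $1+\|c\|_1\le p^2$. Thus $\|e_j\|\le p^{12p+3}\delta\le p^{14p}\delta$. ∎

*Remark* 4.1. The lemma does not assert that $c$ is close to $c^*$, and (2.6) may be arbitrarily ill conditioned. The bound is independent of the vectors $b_i$ and of the gaps between the $\omega_i$. For this reason it applies to every spacing $h$ used by Algorithm 1.

**LEMMA 4.3.** *Let Assumption* 1.1 *hold, let the centers satisfy $\|v_p-x_0\|\le1$, and suppose that a regular vector $v$ occurs infinitely often among them. Then Step* 1 *is executed at most $\bar p$ times, where $\bar p$ depends only on $\tilde f$, $x_0$, and $\{v_p\}$.*

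*Proof.* Apply Lemma 3.2 to $v$. Choose $p_0\ge\max\{A,B+2,P,E,2^r\}$ so large that, whenever $p\ge p_0$, $s\ge p^2$, and $\mu=e^{-s}$,

$$\mu\le\bar\mu,\qquad p^{14p}\le\mu^{-1},\qquad2\mu^{\gamma/2}\le\mu^{1/p},\qquad4\mu^\gamma<1/s. \tag{4.1}$$

Call cycle $p$ *late* if $p\ge p_0$ and $v_p=v$. The inequalities (4.1) hold throughout a late cycle.

*Part* 1: *a late cycle follows one path.* We claim that there is $y\in\mathcal Y$ such that

$$\hat\xi_j\in U_y(\nu_j),\qquad0\le j<2p, \tag{4.2}$$

whenever Step 2 is entered in this cycle.

Consider the first entry. By (2.4) and Lemma 3.2(2), we have $\|\xi-y(\mu)\|\le\mu^{2A+1}$ for some $y\in\mathcal Y$. For $j<2p$,

$$0\le\mu-\nu_j\le2ph\mu=2p\mu^{p+1}\le\mu^p.$$

Also $\nu_j\ge\mu^2$ by (2.8). Lemma 3.2(3) now gives

$$\|\xi-y(\nu_j)\|\le2\mu^{2A+1}\le\mu^{2A}\le\nu_j^A.$$

This is (4.2).

Suppose that (4.2) holds at some entry. By Lemma 4.1, Step 2 is completed and

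$$\|\xi_j-y(\nu_j)\|\le\nu_j^p\le\mu^E,\qquad0\le j<2p. \tag{4.3}$$

Using the expansion in Lemma 3.2(5), put

$$u_j=\sum_{i=1}^ra_i\nu_j^{\beta_i}=\sum_{i=1}^r(a_i\mu^{\beta_i})(e^{-\beta_ih})^j.$$

Then $\|y(\nu_j)-u_j\|\le\mu^E$ for every $j\ge0$. If Step 4 is reached, Lemma 4.2 applies with $\delta=2\mu^E$. For $j<6p$, (2.8) gives $\nu_j\ge\mu^4$. Hence, by (4.1),

$$\|\xi_j-y(\nu_j)\|\le(2p^{14p}+1)\mu^E\le3\mu^{E-1}\le\mu^{4A}\le\nu_j^A.$$

The parameters at the next entry to Step 2 are the present $\nu_{2p+2j}$, $0\le j<2p$. Thus (4.2) holds there as well, and the claim follows by induction.

*Part* 2: *a late cycle can end only by violating* (2.5b). We have seen that Step 2 does not fail. In Step 3, Lemma 3.2(1) and (4.3) give $H\succ0$ and

$$\|g\|\le2\mu^{p-B}+\mu^{2p}\le\mu.$$

The point $\xi$ is either the output of Step 1 or the preceding accepted point. Since Step 4 at most doubles $s$, we have $\xi\in U_y(\mu')$ for a parameter $\mu'\le\mu^{1/2}$ of this cycle. By Lemma 3.2(4) and (4.1),

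$$\|\xi_0-\xi\|\le\mu^\gamma+\mu^{\gamma/2}\le\mu^{1/p}.$$

So (2.5a) holds.

*Part* 3: *successive late cycles have decreasing limit values.* Suppose that a late cycle following $y$ ends, with current values $s$, $\mu$, and $z_k$. Since (2.5b) fails, Lemma 3.2(4) and (4.1) imply

$$f(\bar y)>f(z_k)+1/s-\mu^\gamma>f(z_k)+3\mu^\gamma. \tag{4.4}$$

Consider any subsequent late cycle. Let $y'$ be its path, and let $\xi'$, $\mu'$, $z'$ be the quantities in its Step 1. Then $\mu'\le\mu$ and $f(z')\le f(z_k)$. By Lemma 3.2(4) and (2.4),

$$f(\bar y')\le f(\xi')+\mu^\gamma\le F(\xi',\mu')+2\mu^\gamma\le F(z',\mu')+2\mu^\gamma\le f(z_k)+3\mu^\gamma.$$

Together with (4.4), this gives $f(\bar y')<f(\bar y)$.

Hence at most $|\mathcal Y|$ late cycles can begin. There are infinitely many indices $p\ge p_0$ with $v_p=v$, and we may take $\bar p$ to be the $(|\mathcal Y|+1)$st of them. ∎

**THEOREM 4.4 (global and superlinear convergence).** *Let Assumption* 1.1 *hold, let $x_0$ be arbitrary, and choose the centers by Condition* 2.1. *Then Algorithm* 1 *generates an infinite sequence $\{x_k\}$ with the following properties, which hold with probability one if the center is random.*

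(1) *Step* 1 *is executed at most $\bar p$ times, where $\bar p$ depends only on $\tilde f$, $x_0$, and the centers. After the last execution, each new iterate requires at most $2\bar p^2$ Newton steps, one further evaluation of $f$ and of the derivatives, and one subproblem* (2.6), *apart from the choice of $z_{k+1}$.*

(2) *The sequence converges to a point $\bar x$ with $f(\bar x)\le\inf_kf(z_k)\le f(x_0)$. There are $C>0$ and $\kappa\in(0,1)$ such that, for all $k\ge1$,*

$$\max\Big\{\|x_k-\bar x\|,\ |f(x_k)-f(\bar x)|,\ \mu_k,\ \|\nabla\tilde f(x_k,\mu_k)\|,\ -\lambda_{\min}(\nabla^2\tilde f(x_k,\mu_k))\Big\}\le C\kappa^{2^k}. \tag{4.5}$$

(3) *There is $C_0$ such that, for $0<\epsilon\le1/e$, the left-hand side of* (4.5) *is at most $\epsilon$ after at most*

$$C_0+2\bar p^2\log_2\log(1/\epsilon)$$

*trust region iterations and Newton steps in total.*

*The constants $C$, $\kappa$, and $C_0$ may depend on the problem and the run.*

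*Proof.* By Lemma 3.1, every dense subset of the ball contains a regular vector, and a uniformly drawn vector is regular with probability one. Thus Lemma 4.3 applies. Every execution of Step 1 terminates, so there is a last cycle. It never ends, and all its tests succeed. This proves (1).

Let $p$ be the index of the last cycle, and let $s_*,h_*$ be its initial values of $s,h$. This cycle need not be late, so we use only its acceptance tests. Its $j$th accepted point, counted from $j=0$, has

$$s=s_*+2ph_*(2^j-1)\ge2ph_*2^j$$

by (2.8). Hence $\mu_k\le\exp(-c_*2^k)$ for some $c_*>0$ and all large $k$.

By (2.5a), $\|x_{k+1}-x_k\|\le\mu_{k+1}^{1/p}$ for large $k$. Summing these bounds shows that $x_k$ converges to some $\bar x$, and that

$$\|x_k-\bar x\|=O\big(\exp(-c_*2^k/p)\big).$$

The function $t\mapsto\max\{|f(x)-f(\bar x)|\mid\|x-\bar x\|\le t\}$ is definable on $(0,1)$ and tends to zero with $t$. By (D3), it is at most a positive power of $t$ for small $t$. This bounds the error in $f$.

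Next, (2.2), (2.3), and (2.5a) give

$$\|\nabla\tilde f(x_k,\mu_k)\|\le(2+\|x_k-v_p\|)\mu_k,\qquad\nabla^2\tilde f(x_k,\mu_k)\succeq-2\mu_kI$$

for large $k$. These estimates prove (4.5), after $C$ is enlarged to cover the finitely many earlier iterates. Taking limits in (2.5b) gives $f(\bar x)\le\lim_kf(z_k)=\inf_kf(z_k)$. This proves (2).

Finally, $C\kappa^{2^k}\le\epsilon$ as soon as $k$ exceeds $\log_2\log(1/\epsilon)$ by a fixed constant. The work done up to the end of the last trust region phase does not depend on $\epsilon$. Thus (3) follows from (1). ∎

**COROLLARY 4.5 (regularized problems).** *Let $f$ be given by* (1.2), *with any of the six penalties and arbitrary vectors $d_i$. Suppose that $\theta$ is tame and $C^2$ and that $f$ has bounded level sets. Then Theorem* 4.4 *applies to the smoothing function* (2.1), *and the limit satisfies the second order necessary condition* (3.1).

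*Proof.* Combine Proposition 2.1, Theorem 4.4, and Proposition 3.3. ∎

At a degenerate point, second order necessary conditions do not imply local minimality. The freedom in choosing $z_{k+1}$ closes this gap without changing the form of the rate.

**COROLLARY 4.6 (local minimizers).** *Let the assumptions of Theorem* 4.4 *hold. Fix $\varrho>0$ and a sequence $\{\zeta_k\}$ that is dense in the ball $\|\zeta\|\le\varrho$. In Step* 3, *let $z_{k+1}$ be whichever of $z_k$ and $x_{k+1}+\zeta_k$ has the smaller value of $f$. Then the conclusions of Theorem* 4.4 *hold, and*

$$f(\bar x)\le f(x)\qquad\text{whenever }\|x-\bar x\|\le\varrho.$$

*Proof.* This choice is admissible, so Theorem 4.4 applies. It gives

$$f(\bar x)\le f(z_{k+1})\le f(x_{k+1}+\zeta_k)\qquad\text{for every }k.$$

Let $k\to\infty$ along a subsequence with $\zeta_k\to x-\bar x$. ∎

*Remark* 4.2. (1) For large $\varrho$, Corollary 4.6 yields a global minimizer. Since $L_2$-$L_q$ minimization with $0<q<1$ is strongly NP-hard [7], one should not expect the constants in that corollary to be polynomial in the size of the problem.

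(2) The rate does not rely on exact derivatives in the last cycle after its trust region phase. There $p$ is fixed and $\nu_j\ge\mu^2$ in Step 2. Thus (2.3) asks for only $O(\log(1/\mu))$ correct decimal places.

## 5. An example.

The method of [8] minimizes the second order Taylor model of $\tilde f(\cdot,\mu_k)$ over a ball. It moves only if the actual decrease exceeds a fixed fraction $\eta_1\in(0,1)$ of the predicted decrease. We show that no rule for the radii or the smoothing parameters gives this iteration the rate of Theorem 4.4.

*Example* 5.1 (a degenerate curved valley). For $x=(a,b,t)\in\Re^3$ and $0<q<1$, let

$$f(x)=(b-a^2)^2+a^8+\lambda|t|^q. \tag{5.1}$$

This is of the form (1.2) with bounded level sets. The origin is its unique minimizer and the only point satisfying the first equation in (3.1). By Corollary 4.5, Algorithm 1 comes within $\epsilon$ of the origin in $O(\log\log(1/\epsilon))$ steps.

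**PROPOSITION 5.1.** *Apply the iteration just described to* (5.1), *with smoothing function* (2.1) *and exactly solved subproblems. Start at $(\delta_0,\delta_0^2,0)$, where $0<\delta_0\le\eta_1/384$. For any positive radii and smoothing parameters, the iterates satisfy*

$$\|x_k\|\ge\frac{\delta_0}{1+96\delta_0k}.$$

*Proof.* At $t=0$, the smoothed penalty has zero first derivative and positive second derivative. Hence every exact step has zero third component. It suffices to consider $\theta=r^2+a^8$ in the plane, where $r=b-a^2$.

Write $\theta=\delta^8$ at the current iterate, so that $\delta\le\delta_0$. We prove by induction that $a\ge\delta/4>0$. This is true at the start.

Let $u=(u_1,u_2)$ be an accepted step for radius $\Delta$, and mark the new values with a plus sign. Put $\ell=u_2-2au_1$. Then $r_+=r+\ell-u_1^2$, and the Taylor model is

$$m(u)=(r+\ell)^2-2ru_1^2+a^6(a^2+8au_1+28u_1^2).$$

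The last term is nonnegative, and $|r|,|r_+|\le\delta^4$. Therefore

$$\delta^8=m(0)\ge m(u)\ge(r_++u_1^2)^2-2ru_1^2\ge u_1^4-4\delta^4u_1^2.$$

It follows that

$$|u_1|\le3\delta^2\le48a^2. \tag{5.2}$$

Since $48a\le1/8$, we have $a_+>0$, and hence $\delta_+>0$.

*Case* 1: $a\ge\delta/2$. Then $a_+\ge\delta/2-3\delta^2\ge\delta/4\ge\delta_+/4$.

*Case* 2: $a<\delta/2$. Then $|r|\ge\delta^4/2$. By (5.2) and $\Delta\ge|u_1|$,

$$\tau:=\min\{\Delta,|r|\}\ge\delta^2|u_1|/6.$$

The feasible step $(0,-\tau\operatorname{sign}r)$ reduces the model by at least $|r|\tau\ge\delta^6|u_1|/12$. Since $u$ is optimal and is accepted,

$$8\delta^7(\delta-\delta_+)\ge\delta^8-\delta_+^8\ge\eta_1\delta^6|u_1|/12.$$

Thus $\delta-\delta_+\ge\eta_1|u_1|/(96\delta)\ge4|u_1|$, and so $a_+\ge\delta/4-|u_1|\ge\delta_+/4$.

This completes the induction. By (5.2), each accepted step has $a_+\ge a(1-48a)$, which implies $1/a_+\le1/a+96$. Rejected steps leave $a$ unchanged. Summation gives the stated bound. ∎

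## 6. Conclusion.

For problems with a tame, uniformly level-bounded $C^2$ smoothing function, neither the failure of Lipschitz continuity nor degeneracy of the solution prevents superlinear convergence. After a vanishing quadratic term is added, the relevant local minimizers of the smoothing problems lie on finitely many paths. These paths can be predicted to a higher order in $\mu$ than Newton's method requires. The resulting $O(\log\log(1/\epsilon))$ step count has the same dependence on $\epsilon$ as Newton's method at a nondegenerate minimizer of a smooth function.

The theorem gives no bound on the cost of the trust region phases and no explicit value of $\bar p$. The parameters of Algorithm 1 were chosen to keep the proofs short, and we have not tested the method numerically. It remains open whether a similar result holds for smoothing functions involving $e^{t/\mu}$ or $\log\mu$.
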